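\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Nested Box Constraints Can Prevent\\ Stepsize Acceleration of the Landweber Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A family-constrained algorithm follows each step of an iterative method by a constraining operator that may change from step to step. We ask how much the Landweber method for a nonsingular system $Ax=b$, constrained by boxes that contain the solution, can gain from a free choice of its relaxation parameters. Let $\kappa$ bound the condition number of $A^TA$. With one fixed box, suitable parameters are known to give relative error $\varepsilon$ in $O(\kappa^{0.787}\log(1/\varepsilon))$ iterations. For all large $\kappa$ and small $\varepsilon$ we construct one system with $O(\kappa\log(1/\varepsilon))$ unknowns, one starting point and one nested family of boxes for which every sequence of nonnegative parameters needs $\Omega(\kappa\log(1/\varepsilon))$ iterations. A constant parameter attains this order. For nested boxes and fixed $\varepsilon<1/6$, adaptive parameters can guarantee $o(\kappa)$ iterations if and only if the number of unknowns is $o(\kappa)$. Under the weaker inclusion condition of Censor, Pantelimon and Popa, with boxes that may depend on the rule selecting the parameters, three unknowns suffice for the lower bound and two do not.
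\end{abstract}

\section{Introduction}\label{sec:intro}

Our subject is the \emph{cost of family constraining}. Prior knowledge about the solution of a problem can be built into an iterative method by projecting each iterate onto a set known to contain that solution. If the knowledge is refined during the computation, then the set changes from one iteration to the next. Censor, Pantelimon and Popa \cite{CPP} developed a convergence theory for such family-constrained algorithms. Their principal example combines a linear iteration with the projections $P_{B_k}$ onto a family of boxes $\{B_k\}_{k=0}^\infty$. For the Landweber method \cite{Landweber} this gives
\begin{equation}\label{eq:intro}
x^{k+1}=P_{B_{k+1}}\bigl(x^k-\omega_kA^T(Ax^k-b)\bigr),\qquad k\ge0 .
\end{equation}
In \cite[Proposition 6]{CPP} the relaxation parameters (stepsizes) $\omega_k$ stay in a compact subinterval of $(0,2/\|A\|^2)$.

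It is tempting to go beyond this interval. Let $A$ be nonsingular, let $\kappa$ be the condition number of $A^TA$, and count the iterations needed to reach relative error $\varepsilon$. The best constant parameter needs on the order of $\kappa\log(1/\varepsilon)$ of them. Occasional long steps replace $\kappa$ by $\sqrt\kappa$ when there is no constraint \cite{Young}, and by $\kappa^{0.787}$ when there is a single convex constraint \cite{BA}.

We show that no such improvement is possible for a family of boxes, even if the boxes are nested and all contain the solution. For large $\kappa$ and small $\varepsilon$, Theorem \ref{thm:main} and Corollary \ref{cor:main} give an explicit instance, of dimension $O(\kappa\log(1/\varepsilon))$, on which (\ref{eq:intro}) needs $\Omega(\kappa\log(1/\varepsilon))$ iterations for \emph{every} nonnegative sequence $\{\omega_k\}_{k=0}^\infty$. The instance is fixed before the parameters are chosen. The bound therefore covers line searches, random parameters, and parameters optimized with full knowledge of the solution and of all future boxes. It concerns the process (\ref{eq:intro}) only, and not methods that use momentum or ignore the constraints.

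Section \ref{sec:alg} fixes the setting and Section \ref{sec:main} contains the construction. In Section \ref{sec:low} we prove that, for nested boxes, a dimension of order $\kappa$ is necessary for such an example. Section \ref{sec:eventual} treats the weaker inclusion condition of \cite{CPP}. There every rule for choosing nonnegative parameters is defeated by some family of boxes in $\R^3$, while acceleration is possible in $\R^2$.

\subsection{Relation with previous work}

Constraining a linear iteration by a single operator was studied by Koltracht and Lancaster \cite{KL}. Families of operators were treated in \cite{PP,CPP}, with an application in which intervals are narrowed towards the values of a binary image. The theorems of \cite{CPP} assert convergence and give no rates.

Acceleration of the unconstrained iteration by Chebyshev parameters goes back to Young \cite{Young}. Altschuler and Parrilo \cite{AP} found the silver schedule, which accelerates gradient descent on smooth strongly convex functions. Bok and Altschuler \cite[Corollary 2]{BA} extended it to the projected method. Their result implies that, if all $B_k$ equal one closed convex set containing the solution, then a predetermined positive schedule in (\ref{eq:intro}) gives relative error $\varepsilon$ after
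\begin{equation}\label{eq:silver}
O\bigl(\kappa^{\vartheta}\log(1/\varepsilon)\bigr),\qquad \vartheta=\log_{1+\sqrt2}2=0.7864\ldots,
\end{equation}
iterations. We use (\ref{eq:silver}) only for comparison.

The classical lower bound for first-order methods is of order $\sqrt\kappa\log(1/\varepsilon)$ and is due to Nemirovsky and Yudin \cite{NY}. From that tradition we take the idea of letting the dimension grow with the number of iterations, so that each step meets fresh coordinates. Ma and Chen \cite{MC} obtained a lower bound specific to gradient descent with predetermined steps. Later work of Liu and Ye \cite{LY} and of Jeong and Hong \cite{JH} shows that the silver exponent is optimal in that setting. In those papers the objective is a general smooth convex or strongly convex function, which may depend on the schedule. Our objective is quadratic, our main instance is the same for all nonnegative schedules, and the exponent is $1$. By (\ref{eq:silver}), no example with a fixed constraint can reach this exponent.

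Other changes from step to step are known to obstruct acceleration. The closest result that we know is that of Knyazev and Lashuk \cite{KnL}: with a variable preconditioner, the conjugate gradient method may be no faster than steepest descent. In (\ref{eq:intro}) the metric and the objective are fixed and the gradients are exact. Only the constraint varies, and it never moves a point away from the solution.

\section{The Family-Constrained Landweber Algorithm}\label{sec:alg}

Throughout, $A$ is a real nonsingular $n\times n$ matrix, $b\in\R^n$, $x^*=A^{-1}b$ and $H=A^TA$. The smallest and largest eigenvalues of $H$ are $\mu$ and $L$, and we write $\kappa(A):=L/\mu$. Norms of vectors are Euclidean and inequalities between vectors are componentwise. A \emph{box} is a product of $n$ nonempty compact intervals, some of which may be single points. Every family of sets considered below satisfies
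\begin{equation}\label{eq:contain}
x^*\in B_k,\qquad\text{for all }k\ge0 .
\end{equation}

\begin{definition}
A family $\{B_k\}_{k=0}^\infty$ is \emph{nested} if $B_{k+1}\subseteq B_k$ for all $k$. It is \emph{eventually nested} if, for each $\ell$, we have $B_k\subseteq B_\ell$ for all sufficiently large $k$.
\end{definition}

For nonsingular $A$, the assumptions on the boxes in \cite[Proposition 7]{CPP} say precisely that (\ref{eq:contain}) holds and that the family is eventually nested. Nested families are a special case.

\begin{algorithm}\label{alg:FCL}\textbf{The Family-Constrained Landweber Algorithm}

\textbf{Initialization:} Choose $x^0\in B_0$.

\textbf{Iterative step:} Once $x^k$ is known, select $\omega_k\ge0$ and set
\begin{equation}
y^k=x^k-\omega_kA^T(Ax^k-b),\qquad x^{k+1}=P_{B_{k+1}}(y^k).
\end{equation}
\end{algorithm}

\begin{definition}
A \emph{relaxation rule} determines each $\omega_k\ge0$ as a function of $A$, $b$, $x^0,\dots,x^k$ and $B_0,\dots,B_k$.
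\end{definition}

Thus a rule may use $x^*$, but it does not see future boxes. Translations map boxes to boxes, so in all proofs we take $b=0$ and $x^*=0$. The following standard estimate is our benchmark.

\begin{proposition}\label{prop:const}
Let the sets $B_k$ be closed and convex and satisfy (\ref{eq:contain}). If $\omega_k=2/(L+\mu)$ for all $k$, then
\[
\|x^k-x^*\|\le\Bigl(\frac{\kappa(A)-1}{\kappa(A)+1}\Bigr)^k\|x^0-x^*\| .
\]
\end{proposition}

\begin{proof}
We have $\|I-\omega_kH\|=(L-\mu)/(L+\mu)$, and each projection is nonexpansive and fixes $x^*$.
\end{proof}

\section{A Lower Bound for Nested Boxes}\label{sec:main}

Fix integers $m\ge4$ and $S\ge1$, and put $t=m^{-1/2}$. We divide the indices $i=0,1,\dots,Sm-1$ into $S$ stages by setting
\[
s(i):=\lfloor i/m\rfloor,\qquad I_s:=\{i\mid s(i)=s\},\qquad 0\le s<S .
\]
There is one unknown $h_s$ for each stage, and there are two unknowns $u_i,v_i$ for each index. Thus $x=(h,u,v)\in\R^n$ with $n=S(2m+1)$. With the convention $h_{-1}=0$, define the linear forms
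\begin{equation}\label{eq:forms}
p_s=h_s-\tfrac12h_{s-1},\qquad e_i=\tfrac13u_i-t\,h_{s(i)},\qquad d_i=v_i-u_i-t\,h_{s(i)},
\end{equation}
and let
\begin{equation}\label{eq:A}
Ax:=(tp,\;te,\;d),\qquad b:=0 .
\end{equation}

\begin{lemma}\label{lem:cond}
The matrix $A$ of (\ref{eq:A}) is nonsingular and $\kappa(A)\le500m$.
\end{lemma}

\begin{proof}
The map $Jh:=(t\,h_{s(i)})_i$ is an isometry because $mt^2=1$. Hence
\[
\|p\|^2\le\tfrac94\|x\|^2,\qquad \|e\|^2\le\tfrac{10}9\|x\|^2,\qquad \|d\|^2\le3\|x\|^2 .
\]
Since $t^2\le1/4$, this gives $L\le4$. In the other direction, $\|h\|\le2\|p\|$ and
\[
x=(h,3Jh,4Jh)+(0,3e,3e)+(0,0,d).
\]
By the triangle and Cauchy--Schwarz inequalities,
\[
\|x\|\le\sqrt{104}\,\|p\|+\sqrt{18}\,\|e\|+\|d\|\le\sqrt{122m+1}\;\|Ax\| .
\]
Therefore $A$ is nonsingular and $\kappa(A)\le4(122m+1)\le500m$.
\end{proof}

We now define the boxes. Put $\eta_s=2^{-s}$. For $0\le k<Sm$, write $\sigma=s(k)$ and let $c^k$ be the vector with coordinates
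\begin{equation}\label{eq:caps}
h_s=\begin{cases}0,&s<\sigma,\\ \eta_s,&s\ge\sigma,\end{cases}
\qquad
(u_i,v_i)=t\,\eta_{s(i)}\cdot
\begin{cases}
(0,0),&s(i)<\sigma,\\
(0,1),&s(i)=\sigma\text{ and }i<k,\\
(0,4),&i=k,\\
(3,4),&i>k.
\end{cases}
\end{equation}
For $k\ge Sm$ let $c^k=c^{Sm-1}$, and set
\begin{equation}\label{eq:boxes}
B_k:=\{x\mid 0\le x\le c^k\},\qquad x^0:=c^0 .
\end{equation}
Since $0\le c^{k+1}\le c^k$, the family is nested and satisfies (\ref{eq:contain}).

The construction works as follows. Each pair $(u_k,v_k)$ has zero residuals until the box $B_k$ sets $u_k$ to its correct value $0$. This creates a positive residual $d_k$, which prevents the next Landweber step from decreasing $h_\sigma$. The box prevents it from increasing, so $h_\sigma$ does not move. Pairs used earlier in the stage may have negative residuals $d_i$, which act in the opposite direction. The main point is that at most one of them does so at any time.

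\begin{proposition}\label{prop:inv}
Apply Algorithm \ref{alg:FCL} to (\ref{eq:A}) and (\ref{eq:boxes}) with arbitrary $\omega_k\ge0$. For $0\le k<Sm$, the iterate $x^k$ agrees with $c^k$ in all coordinates, with the possible exception of one coordinate $v_i$ with $i<k$ and $s(i)=s(k)$.
\end{proposition}

\begin{proof}
The assertion holds for $k=0$. Assume it for some $k<Sm-1$, and write $\sigma=s(k)$ and $\eta=\eta_\sigma$. For $f(x)=\frac12\|Ax\|^2$ we have $y^k=x^k-\omega_k\nabla f(x^k)$, and, with $p_S:=0$,
\begin{equation}\label{eq:grad}
\frac{\partial f}{\partial h_s}=t^2\bigl(p_s-\tfrac12p_{s+1}\bigr)-t^3\sum_{i\in I_s}e_i-t\sum_{i\in I_s}d_i,\qquad
\frac{\partial f}{\partial u_i}=\tfrac13t^2e_i-d_i,\qquad
\frac{\partial f}{\partial v_i}=d_i .
\end{equation}
By the induction hypothesis and $x^k\in B_k$, the forms (\ref{eq:forms}) take the following values at $x^k$:
\begin{itemize}
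\item[(a)] $p_\sigma=\eta$, and $p_s=0$ for $s>\sigma$;
\item[(b)] $e_i=d_i=0$ for $i>k$;
\item[(c)] $e_i=-t\eta$ for $i\in I_\sigma$ with $i\le k$, and $d_k=3t\eta$;
\item[(d)] $-t\eta\le d_i\le0$ for $i\in I_\sigma$ with $i<k$, and at most one of these $d_i$ is nonzero.
\end{itemize}
It follows that $\sum_{i\in I_\sigma}d_i\ge2t\eta$, and so
\begin{equation}\label{eq:hub}
\frac{\partial f}{\partial h_\sigma}(x^k)\le\eta\,(t^2+mt^4-2t^2)=0 .
\end{equation}
By (a) and (b), the partial derivatives with respect to $h_s$ for $s>\sigma$, and with respect to $u_i,v_i$ for $i>k$, vanish. In these coordinates and in $h_\sigma$ we therefore have $y^k\ge x^k=c^k\ge c^{k+1}$, and the projection makes $x^{k+1}$ agree with $c^{k+1}$. The two vectors also agree wherever $c^{k+1}$ is zero.

If $s(k+1)=\sigma+1$, this accounts for all coordinates. Otherwise there remain the coordinates $v_i$ with $i\in I_\sigma$ and $i\le k$. The upper bound of each in $B_{k+1}$ is $t\eta$, and its value in $x^k$ is $t\eta+d_i$. By (\ref{eq:grad}), its value in $y^k$ is
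\[
t\eta+(1-\omega_k)d_i .
\]
Hence $x^{k+1}$ differs from $c^{k+1}$ in $v_i$ only if $(1-\omega_k)d_i<0$. If $\omega_k\le1$, this requires $d_i<0$, which holds for at most one $i$ by (c) and (d). If $\omega_k>1$, it requires $d_i>0$, which holds only for $i=k$. In both cases there is at most one exception, and the induction is complete.
\end{proof}

Our main result follows.

\begin{theorem}\label{thm:main}
For all integers $m\ge4$ and $S\ge1$ there are a nonsingular system $Ax=b$ with $S(2m+1)$ unknowns and $\kappa(A)\le500m$, a nested family of boxes satisfying (\ref{eq:contain}), and a point $x^0\in B_0\setminus\{x^*\}$ with the following property. For every sequence $\{\omega_k\}_{k=0}^\infty$ of nonnegative numbers, the iterates of Algorithm \ref{alg:FCL} satisfy
\begin{equation}\label{eq:main}
\|x^k-x^*\|\ge\tfrac16\,2^{-\lfloor k/m\rfloor}\,\|x^0-x^*\|,\qquad 0\le k<Sm .
\end{equation}
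\end{theorem}

\begin{proof}
Take (\ref{eq:A}) and (\ref{eq:boxes}). Lemma \ref{lem:cond} bounds $\kappa(A)$. By Proposition \ref{prop:inv}, the coordinate $h_{s(k)}$ of $x^k$ equals $2^{-\lfloor k/m\rfloor}$. By (\ref{eq:caps}), $\|x^0\|^2\le(1+9+16)\sum_{s\ge0}4^{-s}<36$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\kappa\ge2000$ and $0<\varepsilon<1/6$. There is an instance as in Theorem \ref{thm:main}, with $\kappa(A)\le\kappa$ and $O(\kappa\log(1/\varepsilon))$ unknowns, such that, for all nonnegative parameters, $\|x^k-x^*\|\le\varepsilon\|x^0-x^*\|$ implies
\[
k\ge\frac{\kappa}{625}\,\log_2\frac1{6\varepsilon}.
\]
\end{corollary}

\begin{proof}
Take $m=\lfloor\kappa/500\rfloor\ge\kappa/625$ and $S=\lceil\log_2(1/(6\varepsilon))\rceil$. For $k<Sm$, the factor in (\ref{eq:main}) is at least $\frac162^{-(S-1)}>\varepsilon$.
\end{proof}

By Proposition \ref{prop:const}, the order $\kappa\log(1/\varepsilon)$ is sharp. We have not tried to optimize the constants.

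\begin{remark}
The matrix $H$ can be given just two distinct eigenvalues, at the price of doubling the dimension. We use the dilation of Halmos \cite{Halmos}. Let $W=((H-\mu I)(LI-H))^{1/2}$ and
\[
\widetilde H=\begin{pmatrix}H&W\\W&(L+\mu)I-H\end{pmatrix}.
\]
Diagonalizing $H$ splits $\widetilde H$ into $2\times2$ blocks with trace $L+\mu$ and determinant $L\mu$, so its eigenvalues are $\mu$ and $L$. For the system $\widetilde H^{1/2}x=0$, the boxes $B_k\times\{0\}$ and the starting point $(x^0,0)$, the iterates are $(x^k,0)$, and (\ref{eq:main}) holds. Without the constraints, the two parameters $1/L$ and $1/\mu$ solve this system exactly.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} also holds for Cimmino's method with equal weights and arbitrary nonnegative relaxation parameters. Indeed, the symmetric matrix $AA^T$ is orthogonally similar to a matrix with constant diagonal. Hence the rows of $UA$ have equal norms for some orthogonal $U$. On $UAx=0$, Cimmino's step is the Landweber step for $Ax=0$ with a rescaled parameter.
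\end{remark}

\begin{remark}
The bound (\ref{eq:main}) extends to parameters of either sign if $B_k$ may depend on $\omega_0,\dots,\omega_{k-1}$. In $c^k$, replace the entry $4t\eta$ of $v_k$ by $t\eta+d$, where $d$ is chosen to make $\partial f/\partial h_\sigma$ vanish at $x^k$. The other coordinates of $x^k$ do not depend on this choice. Formula (\ref{eq:grad}) and the values of $p_s$, $e_i$ and $d_i$, $i\ne k$, listed above give $0<d\le3t\eta$, so the boxes remain nested. The induction goes through with $d_k=d$, because $\omega_k\ge0$ was needed only for the coordinate $h_\sigma$.
\end{remark}

\section{Nested Boxes in Low Dimension}\label{sec:low}

The example of Section \ref{sec:main} uses up two unknowns per iteration. We show next that a dimension of order $\kappa$ cannot be avoided. The reason is that the total displacement caused by tightening nested boxes is at most $\sqrt{2n}$ times the initial error, for the steps that we use.

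Let the boxes be nested, and scale the problem so that $L=1$ and $\|x^0\|\le1$. Put
\[
r_k=\|Ax^k\|,\qquad z^{k+1}=P_{B_k}(y^k),\qquad \delta_{k+1}=\|z^{k+1}-x^{k+1}\| .
\]
As noted in the proof of \cite[Lemma 2]{CPP}, nested boxes satisfy $P_{B_{k+1}}=P_{B_{k+1}}P_{B_k}$. Thus $x^{k+1}=P_{B_{k+1}}(z^{k+1})$ and $\|x^{k+1}\|\le\|z^{k+1}\|$.

Let $N_k$ be the normal cone of $B_k$ at $x^k$, and let $g^k$ be the element of least norm in $Hx^k+N_k$. It is obtained from $Hx^k$ by setting to zero each component in which $x^k$ lies at an endpoint of its interval and $-Hx^k$ points outward. Consequently,
\begin{equation}\label{eq:g}
z^{k+1}=P_{B_k}(x^k-\omega_kg^k)\qquad\text{and}\qquad\langle g^k,x^k\rangle\ge r_k^2,
\end{equation}
where the inequality uses $0\in B_k$. In particular, $g^k\ne0$ unless $x^k=0$, in which case all later iterates are zero. We call $\omega_k=1$ a \emph{short step}, and $\omega_k=r_k^2/\|g^k\|^2$ a \emph{long step}. The latter is a stepsize of Polyak's type \cite{Polyak}.

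\begin{lemma}\label{lem:steps}
A long step satisfies $\|z^{k+1}\|^2\le\|x^k\|^2-r_k^4/\|g^k\|^2$. A short step satisfies $\|z^{k+1}\|^2\le\|x^k\|^2-r_k^2$, and also
\begin{equation}\label{eq:short}
\|Az^{k+1}\|^2+\|z^{k+1}-x^k\|^2\le r_k^2,\qquad \|g^{k+1}\|\le\|z^{k+1}-x^k\|+\delta_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
For a long step, expand $\|x^k-\omega_kg^k\|^2$ and use (\ref{eq:g}). For a short step, $\|H\|=1$ gives $\|(I-H)x^k\|^2\le\|x^k\|^2-r_k^2$. Since $x^k\in B_k$, the variational inequality for the projection gives $\langle Hx^k,x^k-z^{k+1}\rangle\ge\|x^k-z^{k+1}\|^2$. Inserting this into
\[
\|Az^{k+1}\|^2=r_k^2-2\langle Hx^k,x^k-z^{k+1}\rangle+\|A(x^k-z^{k+1})\|^2
\]
proves the first part of (\ref{eq:short}). Finally, $y^k-x^{k+1}\in N_{k+1}$, so
\[
\|g^{k+1}\|\le\|Hx^{k+1}+y^k-x^{k+1}\|=\|(I-H)(x^k-x^{k+1})\|\le\|x^k-x^{k+1}\| ,
\]
and the triangle inequality proves the second part.
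\end{proof}

\begin{lemma}\label{lem:budget}
If every step is short or long, then $\sum_{k\ge1}\delta_k\le\sqrt{2n}$.
\end{lemma}

\begin{proof}
Fix a coordinate $i$. The open interval between $x_i^k$ and $z_i^k$ lies inside the $i$-th side of $B_{k-1}$ and outside the $i$-th side of $B_k$. For $k=1,2,\dots$ these intervals are therefore disjoint, and none contains $0$. Let $G_i$ be their union and $\lambda_i$ its measure. Then
\[
\sum_{k\ge1}\bigl((z_i^k)^2-(x_i^k)^2\bigr)=\int_{G_i}2|\xi|\,d\xi\ge\int_{-\lambda_i/2}^{\lambda_i/2}2|\xi|\,d\xi=\tfrac12\lambda_i^2 .
\]
By Lemma \ref{lem:steps}, $\|z^k\|\le\|x^{k-1}\|$, so summation over $i$ gives $\sum_i\lambda_i^2\le2\|x^0\|^2\le2$. Hence $\sum_k\delta_k\le\sum_i\lambda_i\le\sqrt{2n}$.
\end{proof}

\begin{theorem}\label{thm:low}
There is an absolute constant $C$ with the following property. Given $\kappa\ge\kappa(A)$ and $D\ge\|x^0-x^*\|$, there is a relaxation rule such that, for every nested family of boxes in $\R^n$ satisfying (\ref{eq:contain}),
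\[
\|x^k-x^*\|\le D/2,\qquad\text{for all }k\ge\frac{C\kappa}{\sqrt{\ln(2+\kappa/n)}} .
\]
\end{theorem}

\begin{proof}
If $\kappa/n<e^{16}$, use Proposition \ref{prop:const}. Otherwise scale so that $L=D=1$, and put
\[
\nu=\frac1{4\kappa},\qquad M=\tfrac14\sqrt{\ln(\kappa/n)}\ge1,\qquad K=\lceil2e^{4M^2}\rceil .
\]
The rule works in rounds. Suppose that a round starts at $x^k$. If $r_k^2\ge M\nu$, the round consists of one short step. Otherwise we take short steps until, after $j\in\{1,\dots,K\}$ of them,
\begin{equation}\label{eq:test}
r_{k+j}^4\ge(j+1)M\nu\,\|g^{k+j}\|^2 ,
\end{equation}
and we then end the round with one long step. If (\ref{eq:test}) holds for no such $j$, the round ends after $K$ short steps and is said to \emph{fail}.

The norms $\|x^k\|$ are nonincreasing by Lemma \ref{lem:steps}. Consider the rounds that end at a point of norm greater than $1/2$. All their iterates satisfy $r_k^2>\nu$. By Lemma \ref{lem:steps}, a round that does not fail decreases $\|x^k\|^2$ by at least $M\nu$ times its number of steps. Such rounds contain at most $(3/4)/(M\nu)=3\kappa/M$ steps altogether.

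Now take a failed round that starts at $x^k$, and let $\Delta=\sum_{j=1}^K\delta_{k+j}$. The failure of (\ref{eq:test}) gives
\begin{equation}\label{eq:lowg}
\sum_{j=1}^K\|g^{k+j}\|^2\ge\frac\nu M\sum_{j=1}^K\frac1{j+1}\ge\frac\nu M\ln\frac{K+2}2\ge4M\nu .
\end{equation}
Put $a_j=\|z^{k+j}-x^{k+j-1}\|$ and $E_j=(r_{k+j}^2+a_1^2+\dots+a_j^2)^{1/2}$. From $r_{k+j}\le\|Az^{k+j}\|+\delta_{k+j}$ and the first part of (\ref{eq:short}) we get $E_j\le E_{j-1}+\delta_{k+j}$. Thus $E_K\le r_k+\Delta$. The second part of (\ref{eq:short}) now yields
\[
\Bigl(\sum_{j=1}^K\|g^{k+j}\|^2\Bigr)^{1/2}\le E_K+\Delta\le\sqrt{M\nu}+2\Delta .
\]
Comparison with (\ref{eq:lowg}) shows that $\Delta\ge\frac12\sqrt{M\nu}\ge1/(4\sqrt\kappa)$. By Lemma \ref{lem:budget}, at most $6\sqrt{n\kappa}$ of the rounds considered fail.

One further round has at most $K+1$ steps. Since $K\le3(\kappa/n)^{1/4}$, the norm is at most $1/2$ after no more than
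\[
\frac{3\kappa}M+8K\sqrt{n\kappa}\le\frac{12\kappa}{\sqrt{\ln(\kappa/n)}}+24\kappa\Bigl(\frac n\kappa\Bigr)^{1/4}\le\frac{36\kappa}{\sqrt{\ln(\kappa/n)}}
\]
steps. This proves the theorem, because $\ln(2+\kappa/n)\le2\ln(\kappa/n)$ in the present case.
\end{proof}

Let $T_\varepsilon(n,\kappa)$ be the least number of iterations within which some relaxation rule is guaranteed to reach $\|x^k-x^*\|\le\varepsilon\|x^0-x^*\|$. The guarantee must cover all $n\times n$ systems with $\kappa(A)\le\kappa$, all nested families of boxes satisfying (\ref{eq:contain}), and all $x^0\in B_0$.

\begin{corollary}
There are absolute constants $c,C'>0$ such that, for $0<\varepsilon<1/6$,
\[
c\,\min\{n,\kappa\}\le T_\varepsilon(n,\kappa)\le\frac{C'\kappa\ln(1/\varepsilon)}{\sqrt{\ln(2+\kappa/n)}} .
\]
In particular, if $\varepsilon$ is fixed and $\kappa\to\infty$, then $T_\varepsilon(n,\kappa)=o(\kappa)$ if and only if $n=o(\kappa)$.
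\end{corollary}

\begin{proof}
For the upper bound, apply Theorem \ref{thm:low} $\lceil\log_2(1/\varepsilon)\rceil$ times, starting with $D=\|x^0-x^*\|$ and halving $D$ each time. For the lower bound, let $m=\min\{\lfloor(n-1)/2\rfloor,\lfloor\kappa/500\rfloor\}$. If $m<4$, use $T_\varepsilon\ge1$. Otherwise Theorem \ref{thm:main} with $S=1$ gives $T_\varepsilon\ge m$. Any surplus unknowns are fixed at $0$ and given the diagonal block $\sqrt L\,I$ in $A$.
\end{proof}

\section{Eventually Nested Families}\label{sec:eventual}

The inclusion condition of \cite{CPP} allows an interval to widen again after it has been narrowed. A single pair $(u,v)$ can then be used repeatedly. For $0<\tau\le1/10$ and $x=(h,u,v)\in\R^3$, define
\begin{equation}\label{eq:A3}
Ax:=(\tau h,\;u-\tau h,\;v-u-3\tau h),\qquad \Phi(x):=h+\tau u+4\tau v,
\end{equation}
and
\[
\Sigma:=\{x\ge0\mid u+v\le\tau h\ \text{ or }\ u+v\ge10\tau h\}.
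\]
We write $y_+$ for the componentwise positive part of $y$. The next lemma says that, from a point of $\Sigma$, almost all of the decrease of $\Phi$ in a step with large $\omega$ is undone when the negative coordinates are set to zero.

\begin{lemma}\label{lem:three}
Let $A$ be as in (\ref{eq:A3}), $x\in\Sigma$, $\omega\ge0$ and $y=x-\omega Hx$. There is a $z\in\Sigma$ with the same support as $y_+$ such that $z\le y_+$ and $\Phi(z)\ge(1-46\tau^2)\Phi(x)$.
\end{lemma}

\begin{proof}
The last two components of $g=Hx$ are $g_2=2u-v+2\tau h$ and $g_3=v-u-3\tau h$. If $u+v\le\tau h$, then $g_2\ge2u+\tau h$. If $u+v\ge10\tau h$, then
\[
\max\{g_2,g_3\}\ge\frac{2g_2+3g_3}5=\frac{u+v-5\tau h}5\ge\frac{u+v}{10}.
\]
In both cases some $i\in\{2,3\}$ satisfies $g_i\ge\max\{\tau h,x_i/10\}$. For this $i$,
\[
(y_+-y)_i\ge(\omega-10)_+\,g_i\ge(\omega-10)_+\,\tau h .
\]
Since $A(1,\tau,4\tau)=(\tau,0,0)$, we have $\Phi(g)=\tau^2h$. All coefficients of $\Phi$ are at least $\tau$, and $h\le\Phi(x)$. Therefore
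\[
\Phi(y_+)\ge\Phi(x)-\omega\tau^2h+(\omega-10)_+\,\tau^2h\ge(1-10\tau^2)\Phi(x).
\]
If $y_+\in\Sigma$, take $z=y_+$. Otherwise $y_+=(h',u',v')$ has $u'+v'<10\tau h'$, and we take $z=(h',u'/10,v'/10)\in\Sigma$. Then $\Phi(y_+)-\Phi(z)\le36\tau^2h'\le36\tau^2\Phi(y_+)$, and the assertion follows.
\end{proof}

\begin{theorem}\label{thm:three}
For each $\kappa\ge400$ there are a nonsingular $3\times3$ system with $\kappa(A)\le\kappa$ and a point $x^0\ne x^*$ with the following property. For every relaxation rule there is an eventually nested family of boxes satisfying (\ref{eq:contain}) such that Algorithm \ref{alg:FCL} gives
\[
\|x^k-x^*\|\ge\frac9{10}\Bigl(1-\frac{184}\kappa\Bigr)^k\|x^0-x^*\|,\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Use (\ref{eq:A3}) with $\tau=2/\sqrt\kappa$, and put $q=1-46\tau^2=1-184/\kappa$. The rows of $A^{-1}$ are $(1/\tau,0,0)$, $(1,1,0)$ and $(4,1,1)$. Estimating by Frobenius norms, we find
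\[
\kappa(A)\le(3+11\tau^2)(\tau^{-2}+20)\le4\tau^{-2}=\kappa .
\]

Let $x^0=(1,0,0)$ and $B_0=[0,1]^3$. We construct the boxes so that $x^k\in\Sigma$ and $\Phi(x^k)=q^k$ for all $k$. Given $x^k$, the rule determines $\omega_k$ and $y^k$. Take $z$ from Lemma \ref{lem:three}, and let $\theta=q^{k+1}/\Phi(z)\in(0,1]$. Define
\[
c_i^{k+1}=\begin{cases}\theta z_i,&y_i^k>0,\\ q^{k+1},&y_i^k\le0,\end{cases}
\qquad B_{k+1}=\{x\mid0\le x\le c^{k+1}\}.
\]
Then $x^{k+1}=P_{B_{k+1}}(y^k)=\theta z$, which lies in $\Sigma$ and has $\Phi(x^{k+1})=q^{k+1}$. The numbers $c_i^k$ are positive and at most $q^k/\tau$, so the family is eventually nested. Finally, $\|x^k\|\ge\Phi(x^k)/\sqrt{1+17\tau^2}\ge\frac9{10}q^k$.
\end{proof}

Three is the least possible dimension. For $n=1$ one step solves the system, and for $n=2$ the order $\sqrt\kappa$ of the Chebyshev method can be recovered.

\begin{proposition}\label{prop:two}
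For $n=2$ there is a relaxation rule such that, for every family of boxes satisfying (\ref{eq:contain}),
\[
\|x^{2j+1}-x^*\|\le\Bigl(\frac{\sqrt{\kappa(A)}-1}{\sqrt{\kappa(A)}+1}\Bigr)^{j}\,\|x^0-x^*\|,\qquad\text{for all }j\ge1 .
\]
\end{proposition}

\begin{proof}
Write $\kappa=\kappa(A)$ and $H=LI-(L-\mu)aa^T$, with $\|a\|=1$. After reflecting coordinates we may assume that $a\ge0$. The projection onto a box containing $0$ multiplies each coordinate by a number in $[0,1]$.

Take $\omega_{2j}=1/L$. Then $y^{2j}=\gamma a$ with $|\gamma|\le|\langle a,x^{2j}\rangle|$. If $\gamma=0$, all later iterates vanish. Otherwise $x^{2j+1}=\gamma w$ with $0\le w\le a$. Put $\phi=\langle a,w\rangle\in[0,1]$ and $\omega_{2j+1}=1/(L-(L-\mu)\phi)$. Since
\[
Hw=Lw-(L-\mu)\phi\,a\le(L-(L-\mu)\phi)\,w,
\]
the vector $w-\omega_{2j+1}Hw$ is nonnegative. Shrinking its coordinates cannot increase the modulus of its scalar product with $a$. Hence
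\[
|\langle a,x^{2j+2}\rangle|\le|\gamma|(1-\omega_{2j+1}\mu)\phi=|\gamma|\,\frac{(\kappa-1)\phi(1-\phi)}{\kappa(1-\phi)+\phi}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,|\langle a,x^{2j}\rangle| .
\]
The last step uses $\kappa(1-\phi)+\phi\ge(\sqrt\kappa+1)^2\phi(1-\phi)$, which follows from the Cauchy--Schwarz inequality. It remains to note that $\|x^{2j+1}\|\le|\gamma|\le|\langle a,x^{2j}\rangle|$.
\end{proof}

If the boxes are replaced by general convex sets, two unknowns suffice, and even the contraction factor of Proposition \ref{prop:const} cannot be improved. This is much easier than the results for boxes. The sets can force the iterates to follow the classical worst-case zigzag of steepest descent \cite{Akaike}, in the spirit of \cite{KnL}.

\begin{proposition}\label{prop:convex}
Let $\kappa>1$, $A=\operatorname{diag}(1,\sqrt\kappa)$, $b=0$ and $q=(\kappa-1)/(\kappa+1)$. There is a unit vector $x^0$ such that, for every relaxation rule, some eventually nested family of compact convex sets satisfying (\ref{eq:contain}) gives $\|x^k\|\ge\frac12q^k$ for all $k\ge0$.
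\end{proposition}

\begin{proof}
The unit vectors $w^k=(\sqrt\kappa,(-1)^k)/\sqrt{\kappa+1}$ satisfy $\langle w^{k+1},w^k\rangle=q$ and $\langle w^{k+1},Hw^k\rangle=0$. Put $\rho_k=\frac12(1+2^{-k})q^k$, let $x^0=w^0$, and let $B_0$ be the closed unit disc. If $x^k=\rho_kw^k$, then $\langle y^k,w^{k+1}\rangle=q\rho_k>\rho_{k+1}$, whatever $\omega_k$ is. Hence $z=\rho_{k+1}w^{k+1}$ satisfies $\langle y^k-z,z\rangle>0$. The set
\[
B_{k+1}=\{x\mid\|x\|\le\rho_{k+1},\ \langle y^k-z,x-z\rangle\le0\}
\]
has $0$ in its interior, and $x^{k+1}=P_{B_{k+1}}(y^k)=z$. The family is eventually nested because $\rho_k\to0$.
\end{proof}

To sum up, the range of parameters admitted in \cite[Proposition 6]{CPP} already contains a choice, $\omega_k=2/(L+\mu)$, that is essentially best in the worst case over nonsingular systems. For boxes its iteration count is optimal up to a constant factor, by Theorems \ref{thm:main} and \ref{thm:three}. For general convex sets its linear rate is exactly optimal, by Proposition \ref{prop:convex}. We have not determined the best constant factor for boxes.

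\end{document}
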